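# Uniform Asymptotic Normality of Support Vector Machines: The Exact Class of Losses and Lower Bounds for All Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized kernel methods (SVMs) with a twice continuously differentiable loss are asymptotically normal under every distribution with bounded outputs (Hable, 2012). This article determines how much of that smoothness can be given up. For a convex loss $\psi$, the SVM is asymptotically normal uniformly in the distribution if and only if $s\mapsto s+\psi'(s)$ is locally symmetric in the sense of Gardiner and Sullivan. The same condition characterizes uniform consistency of the bootstrap. If it fails, no estimator of the theoretical SVM is uniformly asymptotically normal. For the hinge loss, smoothed at width $\varepsilon_n$ with Hable's mollifier, the exact threshold is $\varepsilon_n\gg(\log n)^2/\sqrt n$. A second lower bound needs no uniformity. If $\psi'$ is not locally Hölder continuous, as for the hinge loss, then every estimator fails to have a $\sqrt n$-limit law under some distribution with a density. No fixed Hölder exponent can be substituted in this statement.

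## 1 Introduction

In classification and regression, an output $Y$ is to be predicted from an input $X$ by means of $n$ independent observations from an unknown distribution $P$. Regularized kernel methods, all called support vector machines (SVMs) here, minimize
$$\frac1n\sum_{i=1}^nL\big(Y_i,f(X_i)\big)+\lambda\|f\|^2$$
over a reproducing kernel Hilbert space $H$. The minimizer is the empirical SVM. Replacing the average by the integral with respect to $P$ gives the theoretical SVM $f_P$.

Hable (2012) proved that $\sqrt n$ times their difference converges to a Gaussian element of $H$. Apart from integrability conditions, he needs a smooth kernel and a convex, twice continuously differentiable loss. These requirements concern only choices made by the user, which is the attraction of the result. They exclude the hinge and pinball losses, however. For nonsmooth losses Hable proposes convolution with a mollifier of width $\varepsilon$, which changes the target $f_P$. Three questions arise. How much smoothness does a distribution-free guarantee need? How fast may $\varepsilon$ shrink? Could another estimator avoid the restriction?

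For guarantees that are uniform in $P$, all three are answered exactly below. Hable's class of losses is precisely the class for which the error law *converges* uniformly. Uniform *Gaussian approximation*, with a covariance that may depend on $n$, holds for a larger and explicit class. Outside this class it fails for every estimator. The admissible rate of smoothing depends on the tails of the mollifier. For losses with a kink, even giving up uniformity does not help: no estimator has a limit law under every $P$.

Later work on smooth losses includes bootstrap consistency at a fixed $P$ (Christmann and Hable, 2013) and a central limit theorem for merely continuous kernels (Vayness and Sangnier, 2026). For nonsmooth losses, limit theorems rely on conditions on $P$. See Koo et al. (2008) for the linear SVM, and Hjort and Pollard (1993) and Brunel (2025) for convex M-estimators. Without such conditions, a particular M-estimator can have a non-normal limit (Knight, 1998) or no limit (Nakabayashi, 2026). Areces and Duchi (2025) study which losses permit distribution-free risk minimization, rather than distributional approximation.

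The closest lower bounds are those of van der Vaart (1991) and Hirano and Porter (2012). They exclude regular or locally unbiased estimators at a distribution where the functional is not differentiable. They do not apply to mollified losses, whose SVM functional is differentiable everywhere. Nor do they exclude an irregular estimator with a limit law under each fixed $P$. Both cases are covered here.

Section 2 fixes the setting. Section 3 states the results and outlines the arguments, and Section 4 concludes. The proofs are in the appendix.

## 2 Support Vector Machines

Let $\mathcal X=[-1,1]^d$. Let $k\neq0$ be a continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space $H$ and feature map $\Phi$. Let $\psi:\mathbb R\to[0,\infty)$ be convex, with right derivative $\psi'$. Two settings are treated together.

* **(R) Regression.** Here $\mathcal Y=\mathbb R$, $L(y,f(x))=\psi(f(x)-y)$, and $\psi(s)\to\infty$ as $|s|\to\infty$.
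* **(C) Classification.** Here $\mathcal Y=\{-1,1\}$, $L(y,f(x))=\psi(yf(x))$, $\psi'(0)<0$, and $k(x,x')=\exp(-\gamma|x-x'|^2)$ with $\gamma>0$.

For $M\ge1$, let $\mathcal P_M$ be the set of distributions on $\mathcal X\times\mathcal Y$ with $|Y|\le M$. For $\lambda>0$, put
$$f_P=\arg\min_{f\in H}\int L(y,f(x))\,dP+\lambda\|f\|^2 .$$
The empirical SVM is $f_{\mathbb P}$, where $\mathbb P$ is the empirical measure of $n$ observations.

An *estimator* $T_n$ is any measurable, possibly randomized, $H$-valued statistic. It may depend on $\psi,k,\lambda$ and $M$. Its *error law* $\Lambda_n^T(P)$ is the law of $\sqrt n(T_n-f_P)$ under $P$. For the empirical SVM the superscript is omitted, so that $\Lambda_n(\mathbb P)$ is Efron's bootstrap estimate of $\Lambda_n(P)$. The bounded Lipschitz metric is denoted by $d_{BL}$, and weak convergence by $\leadsto$.

An estimator is *uniformly $\sqrt n$-consistent* if
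$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_M}\Pr\big(\sqrt n\|T_n-f_P\|>C\big)=0 .$$
The empirical SVM has this property for every convex loss (Lemma 5.1). An estimator with this property

* is *uniformly asymptotically normal* if there are centered Gaussian laws $N_{n,P}$, possibly degenerate, with $\sup_{P\in\mathcal P_M}d_{BL}(\Lambda_n^T(P),N_{n,P})\to0$;
* has a *uniformly estimable error law* if there are statistics $\hat\Lambda_n$ with $\sup_{P\in\mathcal P_M}\mathbb E\,d_{BL}(\hat\Lambda_n,\Lambda_n^T(P))\to0$.

## 3 Asymptotic Normality

### 3.1 Main Results

Put $F(s)=s+\psi'(s)$ and
$$\rho_a(\psi,u)=\sup_{|s|\le a}\frac{|F(s+u)-2F(s)+F(s-u)|}{F(s+u)-F(s-u)},\qquad u>0. \tag{1}$$
The decisive condition is
$$\lim_{u\downarrow0}\rho_a(\psi,u)=0\quad\text{for every }a>0. \tag{S}$$
It says that the increments of $F$ over adjacent short intervals of equal length have a ratio close to one. This is the local form of the symmetry condition from quasiconformal analysis (Carleson, 1967; Gardiner and Sullivan, 1992).

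**Theorem 3.1.** *In both settings, each of the following statements, required for all $\lambda$ and $M$, is equivalent to* (S).

1. *The empirical SVM is uniformly asymptotically normal.*
2. *The bootstrap is uniformly consistent: $\sup_{P\in\mathcal P_M}\mathbb E\,d_{BL}(\Lambda_n(\mathbb P),\Lambda_n(P))\to0$.*
3. *Some estimator is uniformly asymptotically normal.*
4. *Some estimator has a uniformly estimable error law.*

Requiring a limit that does not depend on $n$ leads back to Hable's assumption.

**Theorem 3.2.** *The laws $\Lambda_n(P)$ converge uniformly on $\mathcal P_M$, for all $\lambda$ and $M$, if and only if $\psi$ is twice continuously differentiable.*

Next, let $\psi$ be the hinge loss $(1-s)_+$ in (C), or a pinball loss $\max\{(1-\alpha)s,-\alpha s\}$ with $0<\alpha<1$ in (R). For a probability density $\varphi$ and positive widths $\varepsilon_n\to0$, define
$$\psi_n(s)=\int\psi(s-\varepsilon_nx)\varphi(x)\,dx .$$
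At sample size $n$, use $\psi_n$ for both the empirical SVM and the target. Write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

**Theorem 3.3.** *For these smoothed losses, each of the four statements of Theorem 3.1 is equivalent to the condition in the following table.*

| mollifier | $\varphi(x)$ proportional to | condition |
|---|---|---|
| Hable's | $\exp(-1/(1-x^2))\,1_{(-1,1)}(x)$ | $\varepsilon_n\gg(\log n)^2/\sqrt n$ |
| Gaussian | $\exp(-x^2/2)$ | $\varepsilon_n\gg\sqrt{(\log n)/n}$ |
| logistic | $(\cosh x)^{-2}$ | $\varepsilon_n\gg1/\sqrt n$ |
| polynomial, $m\ge1$ | $(1-x^2)_+^m$ | $\varepsilon_n\gg n^{-m/(2m+2)}$ |

The last theorem returns to a fixed loss and drops uniformity. It allows arbitrary limit laws.

**Theorem 3.4.** *(a) Suppose that, on some bounded interval, $\psi'$ is not Hölder continuous of any positive order. Then there are $\lambda$, $M$ and $x_*\in\mathcal X$ with the following property. For every estimator $T_n$ there is a $P\in\mathcal P_M$ with a density such that*
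$$\sqrt n\,\big(T_n(x_*)-f_P(x_*)\big)$$
*does not converge in distribution.*

*(b) Let $1<p<2$, and let $\psi(s)=|s|^p$ in* (R) *or $\psi(s)=|1-s|^p$ in* (C). *Then $\Lambda_n(P)$ converges to a centered Gaussian law for all $\lambda$, $M$ and $P\in\mathcal P_M$.*

Densities refer to Lebesgue measure, times counting measure on the labels in (C). The best Hölder exponent of $\psi'$ in (b) is $p-1$, which can be arbitrarily small. Thus (a) is sharp in the Hölder scale.

Part (a) covers every loss with a kink. In particular, no combination of data-driven smoothing, bias correction, pretesting and added noise gives an estimator of the hinge-loss SVM with a limit law under every $P$.

**Example 3.5 (Losses violating (S)).** At a jump of $\psi'$, the quotient in (1) tends to $1$. At a jump of $\psi''$ from $c_1$ to $c_2$, it tends to $|c_1-c_2|/(2+c_1+c_2)$. For $|s|^p$ with $1<p<2$, its value at $s=u$ tends to $2^{2-p}-1$. So there is no uniformly asymptotically normal estimator for these power losses, nor for the hinge, squared hinge, pinball, epsilon-insensitive and Huber losses.

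**Example 3.6 (A singular loss satisfying (S)).** There is a nonzero periodic singular measure whose distribution function $g$ satisfies $g(s+u)-2g(s)+g(s-u)=o(u)$ uniformly in $s$ (Shapiro, 1968; Kahane, 1969). Take $\psi'=g-g(0)-1$. Then $\psi''=0$ almost everywhere and $\psi'$ is not absolutely continuous. Nevertheless, the SVM is uniformly asymptotically normal and the bootstrap is uniformly consistent.

**Remark 3.7 (Scope).** The positive results hold for every continuous kernel in both settings. The lower bounds hold for each fixed $\lambda$ in (R) and for each sufficiently small $\lambda$ in (C). Some restriction is needed in (C), because for large $\lambda$ the SVM never reaches the kink of the hinge loss. The lower bounds in Theorems 3.1 and 3.3 already hold for estimating one value $f_P(x_*)$ over distributions with $C^\infty$ densities.

### 3.2 Supplements and Sketch of the Proof

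Under (S) there need not be a Hessian, so the delta-method is unavailable. Instead, the standardized error is approximated by $J(V)$, where $V$ is a normalized sum and $J$ is a Lipschitz map depending on $n$ and $P$. This is a version of the convexity method of Hjort and Pollard (1993). The main step is an energy estimate. It shows that $J$ is asymptotically linear, even if it does not converge and the curvature of the loss is unbounded.

If (S) fails, mass is placed where the loss is asymmetric at scale $n^{-1/2}$. The amount is chosen so that it contributes curvature of order one. The target then becomes a nonlinear function of the parameter of a Gaussian shift experiment. Expectations in that experiment are entire functions of the parameter, which rules out statements 3 and 4. Smoothness of such expectations also underlies Hirano and Porter (2012). The link between estimability of an error law and its local invariance follows Beran (1997) and Leeb and Pötscher (2006).

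For Theorem 3.4(a), a non-Hölder derivative is shown to resemble a jump at suitable scales. Such a jump can be inserted into a distribution while hardly changing the Hessian on either side of it, so the insertion can be repeated. Baire's theorem then yields a single bad distribution. Category arguments in estimation appear in Le Cam and Schwartz (1960) and Putter and van Zwet (1996). Part (b) is an epi-convergence argument in the style of Geyer (1994).

## 4 Conclusions

For uniform Gaussian approximation, Hable's smoothness assumption can be weakened exactly to (S), and no change of estimator enlarges this class. Mollification restores the guarantee down to a sharp width that depends on the mollifier. For the unsmoothed hinge and pinball losses, even a pointwise distribution-free limit theorem is impossible.

One question remains open. Theorem 3.4 shows that local Hölder continuity of $\psi'$ is necessary for some estimator to have a limit law under every $P$. It does not characterize the losses for which such an estimator exists.

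## 5 Appendix: Proof of the Main Results

### 5.1 Preparations

Let $K=\max_x\|\Phi(x)\|$. The letter $C$ denotes constants that may change. For $z=(x,y)$, define the *residual* $r_z(f)$ and the vector $\Phi_z$ by
$$r_z(f)=f(x)-y,\quad\Phi_z=\Phi(x)\quad\text{in (R)};\qquad r_z(f)=yf(x),\quad\Phi_z=y\Phi(x)\quad\text{in (C)}.$$
With $h_z=\langle h,\Phi_z\rangle$, we have $r_z(f+h)=r_z(f)+h_z$.

To cover Theorem 3.3, the loss may depend on $n$. Let $\psi_n\ge0$ be convex functions converging pointwise to $\psi$. The convergence is then locally uniform, and the $\psi_n'$ are locally uniformly bounded. Write $F_n$ and $f_{n,P}$ for the corresponding objects. Comparison with $f=0$ shows that all $f_{n,P}$ with $P\in\mathcal P_M$ lie in one ball.

Let $O$ be the sum of $\lambda\|\cdot\|^2$ and a continuous convex function, and let $f_O$ be its minimizer. Strong convexity gives
$$2\lambda\|f-f_O\|\le\|v\|\qquad\text{for every subgradient $v$ of $O$ at $f$.}\tag{2}$$
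It also gives $\lambda\|f_O-f_{O'}\|^2\le\eta$ if two such objectives differ by at most $\eta$ at both minimizers.

For the regularized risk, each measurable selection $\sigma(z)\in\partial\psi_n(r_z(f))$ yields the subgradient $2\lambda f+\int\sigma(z)\Phi_z\,dP$. At $f=f_{n,P}$, some selection makes it vanish (Steinwart and Christmann, 2008, Theorems 5.8 and 5.9).

**Lemma 5.1.** *We have $\sup_{P\in\mathcal P_M}\mathbb E\|f_{n,\mathbb P}-f_{n,P}\|^2\le C/n$. The maps $P\mapsto f_{n,P}$ are equicontinuous for the weak topology on $\mathcal P_M$ and converge uniformly to $P\mapsto f_P$.*

**Proof.** Take the selection belonging to $f_{n,P}$. It is bounded, and (2) gives $2\lambda\|f_{n,\mathbb P}-f_{n,P}\|\le\|\int\sigma\Phi_z\,d(\mathbb P-P)\|$. This proves the first claim. The others follow from the comparison of objectives above, since the functions $z\mapsto\psi_n(r_z(f))$ with $\|f\|\le C$ are uniformly bounded and equicontinuous. $\square$

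**Lemma 5.2.** *Let $P_0$ be a distribution and $\Delta$ a signed measure of total mass zero with $|\Delta|\le P_0$. Let $P_j\ge P_0/2$ be distributions, let $n_j\to\infty$, and put $P_{j,\tau}=P_j+\tau n_j^{-1/2}\Delta$. Let $W_j$ be real statistics of $n_j$ observations that are tight under $P_{j,\tau}$ for some $\tau$. Along a subsequence, $W_j$ has a limit law $\mu_\tau$ under $P_{j,\tau}$ for every real $\tau$, and the following hold.*

*(a) For each real $\vartheta$, the characteristic function $\hat\mu_\tau(\vartheta)$ extends to an entire function of $\tau$.*

*(b) Let $\phi$ be Lipschitz with $\phi(0)=0$. Suppose that every $\mu_\tau$ is normal with mean $\phi(\tau)$, or that every $\mu_\tau$ is $\mu_0$ shifted by $\phi(\tau)$. Then $\phi$ is linear.*

**Proof.** The score $d\Delta/dP_j$ is centered and bounded by $2$. Along a subsequence its variance tends to some $\mathcal I\ge0$. The log-likelihood ratio is then $\tau Z_j-\tau^2\mathcal I/2+o_P(1)$, where $Z_j\leadsto N(0,\mathcal I)$. So the product measures are mutually contiguous, and along a further subsequence $(W_j,Z_j)\leadsto(W,Z)$ under $P_j$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives limits $\mu_\tau$ with
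$$\hat\mu_\tau(\vartheta)=\mathbb E\exp\big(i\vartheta W+\tau Z-\tau^2\mathcal I/2\big).$$
This is entire in $\tau$, with modulus at most $\exp(\mathcal I|\tau|^2/2)$, which proves (a).

For (b), recall that an entire function $q$ with $\operatorname{Re}q\le C(1+|\tau|^2)$ is a polynomial, by the Borel–Carathéodory inequality.

In the normal case, $\mathbb E\,W^2e^{\tau Z}<\infty$ for all real $\tau$. Hence the mean $\phi(\tau)$ and the variance $v(\tau)$ of $\mu_\tau$ extend to entire functions. With $q=i\phi-v/2$, the identity $\hat\mu_\tau(1)=e^{q(\tau)}$ extends to $\mathbb C$. So $q$ is a polynomial, and so is its imaginary part $\phi$ on $\mathbb R$.

In the shift case, choose $\vartheta\ne0$ with $\hat\mu_0(\vartheta)\ne0$. The entire function $E(\tau)=\hat\mu_\tau(\vartheta)/\hat\mu_0(\vartheta)$ equals $e^{i\vartheta\phi(\tau)}$ on $\mathbb R$. Therefore $E(\tau)\overline{E(\bar\tau)}=1$ on $\mathbb C$, and $E$ has no zeros. Thus $E=e^q$ for a polynomial $q$. By continuity, $\phi$ is again a polynomial.

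A Lipschitz polynomial vanishing at $0$ is linear. $\square$

### 5.2 Asymptotic Linearity without a Derivative

In this subsection the $\psi_n$ are continuously differentiable. To prove a statement uniformly in $P$, it suffices to take arbitrary sequences $n=n_j\to\infty$ and $P=P_j\in\mathcal P_M$ and prove it along a subsequence. The index $j$ is suppressed. Put
$$t=n^{-1/2},\qquad s_z=r_z(f_{n,P}),\qquad\xi_z=-\psi_n'(s_z)\Phi_z,\qquad\beta^n_s(u)=\frac{\psi_n'(s+tu)-\psi_n'(s)}t .$$
For $\mu\in\mathcal P_M$ and $v\in H$, let $J^\mu(v)$ be the minimizer of
$$\lambda\|h\|^2+\int\!\!\int_0^{h_z}\beta^n_{s_z}(u)\,du\,d\mu-\langle v,h\rangle .$$
Equivalently, it is the solution $h$ of
$$2\lambda h+\int\beta^n_{s_z}(h_z)\Phi_z\,d\mu=v. \tag{3}$$
We have $J^\mu(0)=0$, and (2) shows that $J^\mu$ is Lipschitz with constant $1/(2\lambda)$. Subtracting the first-order conditions for $\mu$ and $P$ gives
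$$\sqrt n\,(f_{n,\mu}-f_{n,P})=J^\mu\Big(\sqrt n\int\xi\,d(\mu-P)\Big). \tag{4}$$
Let $\mathbb P^*$ be the empirical measure of a bootstrap sample. Write
$$J=J^P,\qquad V=\sqrt n\int\xi\,d(\mathbb P-P),\qquad V^*=\sqrt n\int\xi\,d(\mathbb P^*-\mathbb P).$$

**Lemma 5.3.** *Suppose that $t\beta_s^n(u)\to0$ uniformly for bounded $s$ and $u$. Along a subsequence, $V\leadsto G$, where $G$ is centered Gaussian with the limiting covariance of $\xi$. The conditional law of $V^*$ converges in probability to the law of $G$, and*
$$\sqrt n(f_{n,\mathbb P}-f_{n,P})=J(V)+o_P(1),\qquad\sqrt n(f_{n,\mathbb P^*}-f_{n,P})=J(V+V^*)+o_P(1).$$

The hypothesis holds for every fixed continuously differentiable loss.

**Proof.** The vectors $\xi_z$ lie in a fixed compact set $\mathcal K\subset H$, so their laws converge along a subsequence. Let $\Pi_m$ project onto the first $m$ vectors of an orthonormal basis $(e_i)$. Lindeberg's theorem applies to $\Pi_mV$, and
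$$\mathbb E\|V-\Pi_mV\|^2\le\sup_{\xi\in\mathcal K}\|\xi-\Pi_m\xi\|^2\longrightarrow0\qquad(m\to\infty).$$
Hence $V\leadsto G$. The empirical law of $\xi$ converges in probability to the same limit as its true law, so the argument also applies conditionally to $V^*$.

Fix $v$ and put $h=J(v)$. By (2) and (3),
$$2\lambda\|J^\mu(v)-J(v)\|\le\Big\|\int\beta^n_{s_z}(h_z)\Phi_z\,d(\mu-P)\Big\| .$$
For $\mu=\mathbb P$ or $\mu=\mathbb P^*$, the right side has second moment at most $2K^2t^2\sup_z\beta^n_{s_z}(h_z)^2$, which tends to $0$. The common Lipschitz bound makes this convergence in probability uniform over compact sets of $v$. Since $V$ and $V^*$ are tight, (4) completes the proof. $\square$

**Proposition 5.4.** *If $\sup_{0<u\le n^{-1/2}}\rho_a(\psi_n,u)\to0$ for every $a$, then statements 1 and 2 of Theorem 3.1 hold.*

**Proof.** *Part 1: the loss.* Fix $C$, and let $|s|\le C$ and $0<|u|\le Ct$. Divide $[s-|u|,s+|u|]$ into $2N$ equal cells, where $N\ge C$ is fixed. The ratio of the increments of $F_n$ over any two cells tends to $1$, uniformly in $s$ and $u$. Since $F_n$ is increasing and $N$ is arbitrary,
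$$\frac{F_n(s+\theta u)-F_n(s)}{F_n(s+u)-F_n(s)}\longrightarrow\theta$$
uniformly in $s$, $u$ and $|\theta|\le1$. Thus there are $\eta_n\to0$ such that
$$\Big|\beta_s^n(u)-\frac{\beta^n_s(u_*)}{u_*}\,u\Big|\le\eta_n\big(|u_*|+|\beta^n_s(u_*)|\big) \tag{5}$$
whenever $|s|\le C$, $|u|\le|u_*|\le C$ and $u_*\neq0$.

For each $N$, the increments of $F_n$ over $N$ consecutive cells of length $t$ are asymptotically equal, and their sum is eventually bounded by a constant independent of $N$. So these increments tend to $0$ locally uniformly, and Lemma 5.3 applies.

*Part 2: the map $J$.* We claim that, for finitely many fixed $v_i\in H$ and $c_i\in\mathbb R$,
$$\sum_ic_iv_i=0\quad\Longrightarrow\quad\sum_ic_iJ(v_i)\to0. \tag{6}$$
Put $h^i=J(v_i)$, $g=\sum_ic_ih^i$ and $c=\sum_i|c_i|$. Combining the equations (3) and taking the inner product with $g$ gives
$$2\lambda\|g\|^2+\int g_z\sum_ic_i\beta^n_{s_z}(h^i_z)\,dP=0 .$$
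For each $z$, let $u_*$ be one of the $h^i_z$ of largest modulus. If $u_*=0$, the integrand vanishes. Otherwise, (5) and $|g_z|\le c|u_*|$ bound it from below by
$$\frac{\beta^n_{s_z}(u_*)}{u_*}\,g_z^2-\eta_nc^2\big(u_*^2+u_*\beta^n_{s_z}(u_*)\big).$$
Since $u\beta_s^n(u)\ge0$ for all $u$, we obtain
$$2\lambda\|g\|^2\le\eta_nc^2\sum_i\int\Big((h^i_z)^2+h^i_z\beta^n_{s_z}(h^i_z)\Big)dP\le\eta_nc^2\sum_i\big(K^2\|h^i\|^2+\langle v_i,h^i\rangle\big).$$
The last step uses (3). As $\|h^i\|\le\|v_i\|/(2\lambda)$, this proves (6).

*Part 3: conclusion.* By Lemma 5.3 and the Lipschitz bound, the distance between $\Lambda_n(P)$ and the law of $J(G)$ tends to $0$. Moreover, $\|J(G)-J(\Pi_mG)\|\le\|G-\Pi_mG\|/(2\lambda)$, and (6) gives
$$J(\Pi_mG)-\sum_{i\le m}\langle G,e_i\rangle J(e_i)\to0 .$$
The sum is centered Gaussian. Letting $m\to\infty$ proves statement 1.

By (6), the Lipschitz bound and tightness, $J(V+V^*)-J(V)=J(V^*)+o_P(1)$. Lemma 5.3 therefore shows that the conditional law of $\sqrt n(f_{n,\mathbb P^*}-f_{n,\mathbb P})$ also approaches the law of $J(G)$, in probability. This proves statement 2. $\square$

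### 5.3 A Reference Distribution

The *active coordinate* of $z$ is $y$ in (R) and $x_1$ in (C). Differentiation in this coordinate is denoted by $\partial_1$. Given an open set $\mathcal O$, a signed measure is called *smooth* if it has a $C^\infty$ density with compact support in $\mathcal O$. Put
$$\Gamma_\nu(f)=\int\psi'(r_z(f))\,\Phi_z\,d\nu ,$$
and define $\Gamma_{n,\nu}$ in the same way from $\psi_n$.

**Lemma 5.5.** *Let $s_*\in\mathbb R$. Let $\lambda$ be arbitrary in* (R) *and sufficiently small in* (C). *There are a bounded open set $\mathcal O\subset(-1,1)^d\times\mathcal Y$, a smooth distribution $P_0$, an open ball $U$ around $f_0=f_{P_0}$, and a point $z_*\in\mathcal O$ with $\Phi_{z_*}=\Phi(x_*)\ne0$, such that:*

*(a) $r_{z_*}(f_0)=s_*$, and $1/C\le|\partial_1r_z(f)|\le C$ for $z\in\mathcal O$ and $f\in U$.*

*(b) For smooth $\nu$, the maps $\Gamma_\nu$ and $\Gamma_{n,\nu}$ are continuously differentiable on $U$. Moreover, $\Gamma_{n,\nu}\to\Gamma_\nu$ uniformly on $U$, together with the derivatives.*

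*(c) With $A_0=2\lambda\,\mathrm{id}+D\Gamma_{P_0}(f_0)$, there is a smooth $\Delta$ of total mass zero such that $|\Delta|\le P_0$ and $\langle A_0^{-1}\Gamma_\Delta(f_0),\Phi_{z_*}\rangle<0$.*

**Proof.** (a) In (R), choose an interior point $x_*$ with $k(x_*,x_*)>0$. Choose $M>|s_*|$ such that $\psi'$ takes both signs on $(-M,M)$, and put $\mathcal O=(-1,1)^d\times(-M,M)$. Under $P_0$, let $X$ and $Y$ be independent with smooth densities. Take the density of $X$ positive near $x_*$, and choose that of $Y$ so that $\psi'(-Y)$ is centered and nondegenerate. Then $f_0=0$, and $z_*=(x_*,-s_*)$ works.

In (C), $\Phi$ is smooth, $H$ embeds continuously into every $C^m(\mathcal X)$, and its elements are real analytic. Let $\mathbf e$ be the first unit vector and $a_0=\min\{1/2,1/(2\sqrt\gamma)\}$. As $\eta\to0$,
$$f_1:=B\,\frac{\Phi(\eta\mathbf e)-\Phi(-\eta\mathbf e)}{4\gamma\eta}\longrightarrow Bx_1e^{-\gamma|x|^2}\qquad\text{in }C^1(\mathcal X).$$
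Choose $B$ large and then $\eta$ small. Then $\partial_1f_1>0$ on $[-a_0,a_0]^d$, and $\pm f_1(\pm a_0\mathbf e)>|s_*|$. Also $\psi'<0$ near the four values $yf_1(\pm\eta\mathbf e)$, which are close to $0$.

Put mass $1/2$ on each of $x=\pm\eta\mathbf e$, and split it into masses $\pi(x,y)$ such that
$$\sum_{y=\pm1}\pi(x,y)\,y\,\psi'(yf_1(x))=\mp\frac{\lambda B}{2\gamma\eta}.$$
The two summands have opposite signs, so a strictly positive solution exists for small $\lambda$. By (2), the SVM of this distribution is $f_1$. Obtain $P_0$ by convolving in $x$ with a narrow smooth density. By Lemma 5.1, $f_0$ inherits the strict inequalities for $f_1$, and $\psi'(r_z(f_0))<0$ on the support of $P_0$. Take $\mathcal O=(-a_0,a_0)^d\times\mathcal Y$ and $z_*=(x_*,1)$, with $x_*$ on the first axis and $f_0(x_*)=s_*$. Then (a) holds for a small ball $U$.

(b) Let $\Psi(s)=\int_0^s\psi$, let $\varrho$ be the density of $\nu$, and put $\mathcal T_fw=\partial_1\big(w/\partial_1r_z(f)\big)$. Two integrations by parts in the active coordinate give
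$$\Gamma_\nu(f)=\int\Psi(r_z(f))\,\mathcal T_f^2(\varrho\,\Phi_z)\,dz .$$
In (R), neither $f$ nor $\Phi$ is differentiated here. In both settings the right side is continuously differentiable in $f\in U$. It and its derivative depend continuously on $\Psi\in C^1_{\rm loc}$, uniformly on $U$. This proves (b).

For smooth $\nu\ge0$, the residuals have a density, so $\Gamma_\nu$ is the gradient of the convex risk. Hence $D\Gamma_\nu$ is symmetric and positive semidefinite.

(c) Put $g=A_0^{-1}\Phi_{z_*}$. Then $g(x_*)>0$. So $g(X)\neq0$ with positive $P_0$-probability, by continuity in (R) and analyticity in (C). Given such an $X$, the function $\psi'(r_z(f_0))g_z$ takes both signs with positive probability. It is therefore not almost surely constant, and it has nonzero covariance with some smooth function. Center this function, scale it and choose its sign. Its product with $P_0$ is the required $\Delta$. $\square$

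The following consequences will be used repeatedly. By continuity, there are $\delta>0$, $C_0\ge1$ and a short closed segment $I\subset\mathcal O$, centered at $z_*$ in the active direction, such that
$$-\langle A^{-1}w,\Phi_z\rangle\in[1/C_0,C_0],\qquad\langle A^{-1}\Phi_{z'},\Phi_z\rangle\in[1/C_0,C_0] \tag{7}$$
whenever $z,z'\in I$, $\|A-A_0\|\le\delta$ and $\|w-\Gamma_\Delta(f_0)\|\le\delta$.

By Lemma 5.1, we can choose a closed ball $U_0\subset U$ around $f_0$ and $p_0\in(0,1/4)$ with three properties.

* If $P$ is within total variation distance $2p_0$ of $P_0$, then $f_P\in U_0$, and $f_{n,P}\in U_0$ for large $n$.
* For $f\in U_0$ and $0\le p\le p_0$, (7) applies to $A=2\lambda\,\mathrm{id}+(1-p)D\Gamma_{P_0}(f)$ and $w=\Gamma_\Delta(f)$.
* For all $f\in U_0$ and all $s$ near $s_*$, the difference $r_z(f)-s$ is positive at one fixed end of $I$ and negative at the other.

Let $(P^z)_{z\in I}$ be a weakly continuous family within distance $2p_0$ of $P_0$. For $s$ near $s_*$ and $n$ large, the intermediate value theorem gives
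$$r_z(f_{n,P^z})=s\qquad\text{for some }z\in I. \tag{8}$$

### 5.4 The Uniform Lower Bound

**Proposition 5.6.** *Suppose that $\liminf_j\rho_a(\psi_{n_j},u_j)>0$ for some $a$ and some sequences with $n_j\to\infty$ and $u_j\sqrt{n_j}\to1$. Then statements 3 and 4 of Theorem 3.1 fail.*

**Proof.** *Part 1: the distributions.* Write $n=n_j$ and $t=n^{-1/2}$. Subsequences are taken without comment. Choose $s_j\to s_*$ at which the quotient in (1) exceeds a fixed $\eta>0$. By right continuity, $s_j$ may be moved slightly so that $\psi_n$ is differentiable there. Apply Lemma 5.5 at $s_*$, and put
$$p_j=\frac{2p_0u_j}{F_n(s_j+u_j)-F_n(s_j-u_j)}\le p_0 .$$
By (8), there are $z_j\in I$ such that
$$P_j=(1-p_j)P_0+p_j\delta_{z_j},\qquad f_j=f_{n,P_j},\qquad r_{z_j}(f_j)=s_j. \tag{9}$$
We may assume $p_j\to p$ and $z_j\to\bar z$. Then $f_j\to\bar f$ by Lemma 5.1. Define
$$A=2\lambda\,\mathrm{id}+(1-p)D\Gamma_{P_0}(\bar f),\qquad w=\Gamma_\Delta(\bar f),$$
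$$c_j=-\langle A^{-1}w,\Phi_{z_j}\rangle\to c,\qquad\kappa_j=\langle A^{-1}\Phi_{z_j},\Phi_{z_j}\rangle\to\kappa .$$
Both limits are positive by (7).

*Part 2: the target under local alternatives.* The set-valued map
$$B_j(u)=p_j\big(\partial\psi_n(s_j+tu)-\psi_n'(s_j)\big)/t$$
is maximal monotone, and its graph contains the origin. For each $\tau$ there is therefore a unique number $b_j(\tau)$ with
$$b_j(\tau)\in B_j\big(c_j\tau-\kappa_jb_j(\tau)\big).$$
The function $b_j$ vanishes at $0$ and is Lipschitz with constant $c_j/\kappa_j$. We may assume $b_j\to b$ locally uniformly.

Fix $\tau$, and put $P_{j,\tau}=P_j+\tau t\Delta$ and $h=-A^{-1}(\tau w+b_j(\tau)\Phi_{z_j})$. Then $h_{z_j}=c_j\tau-\kappa_jb_j(\tau)$. By the first-order condition at $f_j$, the regularized risk for $P_{j,\tau}$ has the following subgradient at $f_j+th$:
$$2\lambda th+(1-p_j)\big(\Gamma_{n,P_0}(f_j+th)-\Gamma_{n,P_0}(f_j)\big)+tb_j(\tau)\Phi_{z_j}+\tau t\,\Gamma_{n,\Delta}(f_j+th).$$
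By Lemma 5.5(b), this equals $t(Ah+b_j(\tau)\Phi_{z_j}+\tau w)+o(t)=o(t)$. Hence (2) gives $f_{n,P_{j,\tau}}=f_j+th+o(t)$. In particular,
$$\sqrt n\,\big(f_{n,P_{j,\tau}}(x_*)-f_j(x_*)\big)\longrightarrow\phi(\tau):=c'\tau-\kappa'b(\tau), \tag{10}$$
where $c',\kappa'>0$ by (7).

*Part 3: $\phi$ is not linear.* The numbers $b_j^\pm=p_j|\psi_n'(s_j\pm u_j)-\psi_n'(s_j)|/t$ are bounded. We may assume that they converge to limits $b^\pm$, and then $|b^+-b^-|\ge2p_0\eta$. Since $\pm b_j^\pm\in B_j(\pm u_j/t)$, we get
$$b\big(\pm(1+\kappa b^\pm)/c\big)=\pm b^\pm .$$
Linearity of $b$ would force $b^+/(1+\kappa b^+)=b^-/(1+\kappa b^-)$, that is, $b^+=b^-$. So neither $b$ nor $\phi$ is linear.

*Part 4: estimators.* Let $T_n$ be uniformly $\sqrt n$-consistent, and apply Lemma 5.2 to $W_j=\sqrt n(T_n(x_*)-f_j(x_*))$. By (10), the standardized error at $x_*$ under $P_{j,\tau}$ is $W_j-\phi(\tau)+o(1)$.

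If $T_n$ is uniformly asymptotically normal, then $\mu_\tau$ is normal with mean $\phi(\tau)$, because weak limits of centered normal laws are centered normal.

If its error law is uniformly estimable, then $d_{BL}(\hat\Lambda_n,\Lambda^T_n(P_j))\to0$ in probability under $P_j$. By contiguity the same holds under $P_{j,\tau}$. Hence $d_{BL}(\Lambda_n^T(P_j),\Lambda_n^T(P_{j,\tau}))\to0$, and $\mu_\tau$ is $\mu_0$ shifted by $\phi(\tau)$.

In either case Lemma 5.2(b) contradicts Part 3. $\square$

Part 4 uses only (10) and $P_j\ge P_0/2$. By Lemma 5.1, both persist when $\delta_{z_j}$ is replaced by a sufficiently narrow smooth density. This gives the last assertion of Remark 3.7.

### 5.5 Proofs of the Theorems

**Proof of Theorem 3.1.** Condition (S) excludes jumps of $\psi'$, so Proposition 5.4 gives statements 1 and 2. These imply 3 and 4, respectively. If (S) fails, then $\rho_a(\psi,u_j)$ stays away from $0$ for some $a$ and some $u_j\to0$. Proposition 5.6 applies with $n_j=\lceil u_j^{-2}\rceil$. $\square$

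**Proof of Theorem 3.2.** Let $\psi\in C^2$ and $A_P=2\lambda\,\mathrm{id}+\int\psi''(s_z)\Phi_z\otimes\Phi_z\,dP$. Since $\beta_s^n(u)\to\psi''(s)u$ locally uniformly, (2) and (3) give $J(v)-A_P^{-1}v\to0$. By Lemma 5.3, $\Lambda_{n_j}(P_j)$ approaches the law of $A_{P_j}^{-1}G$ along a subsequence. Neither this law nor the subsequence depends on $(n_j)$. So $(\Lambda_n)$ is uniformly Cauchy and converges uniformly.

Conversely, let $\Lambda_n\to\Lambda$ uniformly. Each $\Lambda_n$ is weakly continuous in $P$ by Lemma 5.1. So $\Lambda$ is uniformly continuous on the compact set $\mathcal P_M$, and $\Lambda(\mathbb P)$ estimates $\Lambda_n(P)$ uniformly consistently. Theorem 3.1 now yields (S).

We claim that the continuous functions $s\mapsto\log(1+\beta_s^n(1))$ are uniformly Cauchy on bounded intervals. Otherwise there are $s_j\to s_*$, $n_j,n_j'\to\infty$ and $\eta>0$ with
$$1+\beta^{n_j}_{s_j}(1)\ge(1+\eta)\big(1+\beta^{n_j'}_{s_j}(1)\big).$$
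Construct $P_j$ as in (9), now with $p_j=p_0/(1+\beta^{n_j}_{s_j}(1))$, and keep the notation $A,\bar z,c,\kappa$. Along a subsequence, $p_j\beta^{n_j}_{s_j}(1)\to b$ and $p_j\beta^{n_j'}_{s_j}(1)\to b'$ for numbers $b>b'\ge0$.

By (5), $p_j\beta^{n_j}_{s_j}(u)\to bu$ locally uniformly. So (2) and (3) give $J(v)\to(A+b\,\Phi_{\bar z}\otimes\Phi_{\bar z})^{-1}v$. By Lemma 5.3, at sample size $n_j$,
$$\sqrt{n_j}\,\langle f_{\mathbb P}-f_{P_j},\Phi_{\bar z}\rangle\leadsto\frac{\langle A^{-1}\Phi_{\bar z},G\rangle}{1+\kappa b}.$$
At sample size $n_j'$ the same holds with $b'$. The numerator has variance at least $c^2/4$, by the Cauchy–Schwarz inequality and $|d\Delta/dP_j|\le2$. The two limits therefore differ, contrary to uniform convergence.

This proves the claim. Thus the averages $t^{-1}\int_s^{s+t}\psi'$ converge to $\psi'$, and their derivatives $\beta_s^n(1)$ converge locally uniformly. Hence $\psi'\in C^1$. $\square$

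**Proof of Theorem 3.3.** The derivative $\psi'$ has a single jump, of size $1$, at a point $s_0$. With $\varepsilon=\varepsilon_n$,
$$F_n'(s)=1+\varepsilon^{-1}\varphi\big((s-s_0)/\varepsilon\big).$$
Each listed density is even and log-concave. For small $\varepsilon$, define $x_\varepsilon>0$ by $\varphi(x_\varepsilon)=\varepsilon$, and put $\ell=|\varphi'(x_\varepsilon)|/\varepsilon$. In the order of the table,
$$\ell\asymp\log^2(1/\varepsilon),\qquad\ell\asymp\sqrt{\log(1/\varepsilon)},\qquad\ell\asymp1,\qquad\ell\asymp\varepsilon^{-1/m}.$$
In each case the tabulated condition is equivalent to $t\ell/\varepsilon\to0$, where $t=n^{-1/2}$.

Suppose that this holds. For $|x|\le x_\varepsilon$, log-concavity gives $|\varphi'|\le\ell\varphi$. For $|x|>x_\varepsilon$, each listed density satisfies $|\varphi'(x)|\le C|\varphi'(x_\varepsilon)|=C\ell\varepsilon$ almost everywhere. So $\log F_n'$ is Lipschitz with constant $C\ell/\varepsilon$. Adjacent increments of $F_n$ of equal length at most $t$ therefore have ratio at most $\exp(Ct\ell/\varepsilon)\to1$. Proposition 5.4 gives statements 1 and 2, and hence 3 and 4.

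Otherwise, $\varepsilon/\ell\le Nt$ along a subsequence, for a fixed integer $N$. Put $s_1=s_0+\varepsilon x_\varepsilon$, which tends to $s_0$. The mean of $F_n'$ over $[s_1-t,s_1]$ is at least $2$ for large $n$. Indeed, if $t\le2\varepsilon x_\varepsilon$, then $F_n'\ge2$ on this interval. If not, the interval carries at least half the mass of the scaled mollifier, and the mean is at least $1/(2t)$.

On the other hand, log-concavity gives $F_n'\le1+e^{-1}$ to the right of $s_1+Nt$. So the increment of $F_n$ drops by a fixed factor within $N+2$ consecutive cells of length $t$. Some adjacent pair of increments then has a ratio bounded away from $1$. By Proposition 5.6, statements 3 and 4 fail, and hence so do 1 and 2. $\square$

**Proof of Theorem 3.4(a).** *Part 1: approximate jumps.* Let $\psi'$ be non-Hölder on $[-a,a]$, and put $\omega(s,u)=F(s+u)-F(s-u)$. For every $i\ge2$ there are $|s|\le a$ and $0<u\le i^{-2}$ with
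$$\omega(s,u)\ge(1-i^{-2})\,\omega(s,2i^2u).$$
Otherwise, iteration would bound $\omega(s,u)$ by a constant times a positive power of $u$, uniformly for $|s|\le a$.

Call this point $s_i$, and choose $t_i\in[iu,2iu]$ with $t_i^{-2}\in\mathbb N$. Then $t_i\to0$ and
$$\omega(s_i,t_i/i)\ge(1-i^{-2})\,\omega_i,\qquad\text{where }\omega_i:=\omega(s_i,it_i)\ge2it_i .$$
From now on $i$ runs through a subsequence with $s_i\to s_*$. Put
$$p_i=\frac{t_i}{\omega_i}\le\frac1{2i},\qquad S_i(s)=\frac{\psi'(s)-\psi'(s_i-it_i)}{\omega_i}.$$
On $[s_i-it_i,s_i+it_i]$ we have $0\le S_i\le1$. Moreover,
$$S_i\le i^{-2}\ \text{ on }[s_i-it_i,\,s_i-t_i/i],\qquad S_i\ge1-2i^{-2}\ \text{ on }[s_i+t_i/i,\,s_i+it_i]. \tag{11}$$

*Part 2: a set of distributions.* Apply Lemma 5.5 at $s_*$. Let $\mathcal Q$ consist of the smooth distributions $Q$ such that $Q\ge qP_0$ for some $q>1-p_0$ and
$$\|A_Q-A_0\|<\delta,\qquad\text{where }A_Q=2\lambda\,\mathrm{id}+D\Gamma_Q(f_Q).$$
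This set contains $P_0$.

For $z\in I$, let $\nu_i^z$ be the translate to $z$ of a smooth product density whose support shrinks to a point. Its active factor is a fixed bump, rescaled to a small constant multiple of the width $t_i/i$. By Lemma 5.5(a), the other factors can be taken so narrow that the following holds for all $f\in U$. Under $\nu_i^z$, the residual of $f$ lies within $t_i/i$ of $r_z(f)$ and has a density bounded by $Ci/t_i$.

Fix $Q\in\mathcal Q$. For large $i$, (8) gives $z_i\in I$ such that, with $\nu_i=\nu_i^{z_i}$,
$$P_i=(1-p_i)Q+p_i\nu_i,\qquad f_i=f_{P_i},\qquad r_{z_i}(f_i)=s_i .$$
Note that $f_i\to f_Q$ and $P_i\ge P_0/2$. Put $P_{i,\tau}=P_i+\tau t_i\Delta$ and $\theta_i=\int S_i(r_z(f_i))\,d\nu_i\in[0,1]$.

*Part 3: the alternatives remain in $\mathcal Q$.* Fix $\tau$ with $|\tau|>\tau_0:=2C_0^2$, and let
$$h=-A_Q^{-1}\Big(\tau\,\Gamma_\Delta(f_Q)+(1_{\{\tau>0\}}-\theta_i)\Phi_{z_i}\Big).$$
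By (7), $h_{z_i}$ is bounded, has the sign of $\tau$, and has modulus at least $1$. For large $i$, the residuals of $f_i+t_ih$ under $\nu_i$ therefore lie in
$$s_i+\operatorname{sign}(\tau)\,t_i\,[1/2,\,C]. \tag{12}$$
This set is interior to one of the intervals in (11). Since $p_i/t_i=1/\omega_i$, it follows that
$$\frac{p_i}{t_i}\big(\Gamma_{\nu_i}(f_i+t_ih)-\Gamma_{\nu_i}(f_i)\big)=(1_{\{\tau>0\}}-\theta_i)\Phi_{z_i}+o(1).$$
The gradient of the regularized risk for $P_{i,\tau}$ at $f_i+t_ih$ is thus
$$t_i\Big(A_Qh+(1_{\{\tau>0\}}-\theta_i)\Phi_{z_i}+\tau\,\Gamma_\Delta(f_Q)\Big)+o(t_i)=o(t_i).$$
By (2), $f_{P_{i,\tau}}=f_i+t_ih+o(t_i)$. In particular,
$$\frac{f_{P_{i,\tau}}(x_*)-f_i(x_*)}{t_i}=c_Q\tau+\kappa_i\big(\theta_i-1_{\{\tau>0\}}\big)+o(1), \tag{13}$$
where $c_Q,\kappa_i\in[1/C_0,C_0]$ do not depend on $\tau$.

The residuals of $f=f_{P_{i,\tau}}$ under $\nu_i$ also lie in (12) for large $i$. Let $\varrho_i$ be their density. On the surrounding interval in (11), $\psi'$ increases by at most $2i^{-2}\omega_i$. For sufficiently small $g\in H$, Fubini's theorem gives
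$$\|\Gamma_{\nu_i}(f+g)-\Gamma_{\nu_i}(f)\|\le K\!\int\!\big(\psi'(s+K\|g\|)-\psi'(s-K\|g\|)\big)\varrho_i(s)\,ds\le C\|g\|\,\frac i{t_i}\,\frac{\omega_i}{i^2}.$$
Hence $p_i\|D\Gamma_{\nu_i}(f)\|\le C/i$, and so $A_{P_{i,\tau}}\to A_Q$. Also $P_{i,\tau}\ge((1-p_i)q-|\tau|t_i)P_0$. Consequently, $P_{i,\tau}\in\mathcal Q$ for all large $i$.

*Part 4: the category argument.* The total variation closure $\overline{\mathcal Q}$ is a complete metric space, and its members have densities. Let $m_n(P)$ be the law of $\sqrt n(T_n(x_*)-f_P(x_*))$. Each $m_n$ is continuous on $\overline{\mathcal Q}$. Suppose that $m_n(P)$ has a limit $m(P)$ for every $P\in\overline{\mathcal Q}$.

For each $l\in\mathbb N$, the closed sets
$$\mathcal C_{l,N}=\{P\in\overline{\mathcal Q}:\ d_{BL}(m_n(P),m_{n'}(P))\le1/l\ \text{ for all }n,n'\ge N\},\qquad N\in\mathbb N,$$
cover $\overline{\mathcal Q}$. By Baire's theorem the union of their interiors is dense and open, and some $P_\infty$ belongs to this union for every $l$. Comparing $m_n$ with the continuous map $m_N$ near $P_\infty$ shows that
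$$m_{n_j}(P'_j)\to m(P_\infty)\qquad\text{whenever }n_j\to\infty\text{ and }P'_j\to P_\infty\text{ in }\overline{\mathcal Q}. \tag{14}$$

Choose $Q_j\in\mathcal Q$ with $Q_j\to P_\infty$, and enumerate the rationals with $|\tau|>\tau_0$. Apply Parts 2 and 3 to $Q_j$. Take $i=i(j)\ge j$ so large that, for the first $j$ of these rationals, $P_{i,\tau}\in\mathcal Q$ and the remainder in (13) is at most $1/j$. Along a subsequence, $(c_{Q_j},\kappa_i,\theta_i)\to(c,\kappa,\theta)$ with $\kappa>0$.

Put $n_j=t_i^{-2}$ and $W_j=\sqrt{n_j}(T_{n_j}(x_*)-f_i(x_*))$. Let $\chi$ be the characteristic function of $m(P_\infty)$. For each enumerated $\tau$, we have $P_{i,\tau}\to P_\infty$. By (13) and (14), $W_j$ converges under $P_{i,\tau}$ to a law with characteristic function
$$\hat\mu_\tau(\vartheta)=\chi(\vartheta)\exp\Big(\sqrt{-1}\,\vartheta\big(c\tau+\kappa\theta-\kappa1_{\{\tau>0\}}\big)\Big).$$
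By Lemma 5.2(a) and the identity theorem, the formula for negative $\tau$ extends to all $\tau$. Therefore $\chi(\vartheta)\big(1-e^{-\sqrt{-1}\,\vartheta\kappa}\big)=0$ for every $\vartheta$. This is false for small $\vartheta\ne0$. $\square$

**Proof of Theorem 3.4(b).** Fix $P$. By Lemma 5.3, it suffices to show that $J(v)\to Rv$ for a bounded linear operator $R$.

Give $\psi''$ the value $\infty$ at the zero of $\psi$. The quotient $(\psi(s+u)-\psi(s)-u\psi'(s))/u^2$ tends to $\psi''(s)/2$ as $u\to0$. By homogeneity, it is at most $C\psi''(s)$ for all $u\neq0$. With $\infty\cdot0=0$, put
$$E_n(h)=\int\!\!\int_0^{h_z}\beta^n_{s_z}(u)\,du\,dP,\qquad E(h)=\frac12\int\psi''(s_z)h_z^2\,dP .$$
Dominated convergence gives $E_n(h)\to E(h)$ if $E(h)<\infty$. Fatou's lemma gives $\liminf E_n(h_n)\ge E(h)$ if $h_n\to h$ weakly.

The space $\{E<\infty\}$ with squared norm $\lambda\|h\|^2+E(h)$ is a Hilbert space; completeness again follows from Fatou's lemma. By the Riesz theorem, $\lambda\|h\|^2+E(h)-\langle v,h\rangle$ has a unique minimizer $Rv$, and $R$ is bounded and linear.

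Now compare the objective values of the bounded sequence $J(v)$ with those of $Rv$. The two convergence statements show that every weak cluster point of $J(v)$ is $Rv$, and that the minimal values converge. The norm term and the term $E_n$ each satisfy a lower-limit inequality, so each converges separately. Thus $\|J(v)\|\to\|Rv\|$, and $J(v)\to Rv$ in norm. $\square$
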